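# Minimax Sample Complexity of Information-Theoretic Interaction-Grounded Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Interaction-Grounded Learning (IGL), an agent never sees its reward and must decode it from feedback. Hu, Farnia and Leung (2024) choose the decoder through a variational conditional mutual information objective, called VI-IGL. Their sample complexity bound depends on a covering number of the feedback space and can fail to converge even for scalar feedback. We determine the minimax rate of this problem. For $K$ samples, function classes of joint size $d$, critics bounded by $B$ and a fixed regularization weight, it is $e^B\sqrt{\log d/K}$, on any feedback space. We then show that accurate critics change the rate. For decoders that read only the feedback, the dependence on $B$ disappears. For decoders that also read the context and action and stay away from $0$ and $1$, the minimax rate is $\sqrt{\log d/K}+e^B\log d/K^2$. This can be faster than the objective itself can be estimated, and we attain it by comparing decoders in pairs.

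## 1 Introduction

Brain-computer interfaces and recommender systems receive rich responses from their users, but seldom a numerical reward. *Interaction-Grounded Learning* (Xie et al., 2021) models this situation. An agent sees a context $X$, takes an action $A$ and observes feedback $Y$, while the binary reward $R$ stays hidden. Writing $S=(X,A)$, the usual structural condition is the following.

**Assumption 1.1 (Full conditional independence).** $Y$ and $S$ are independent given $R$.

Hu, Farnia and Leung (2024) turn this condition into a training criterion. A *reward decoder* $\psi$ generates a decoded reward $R_\psi\sim\mathrm{Bernoulli}(\psi(S,Y))$, and one minimizes

$$
\mathcal J(\psi)=I(Y;S\mid R_\psi)-\beta\, I(S;R_\psi) \tag{1}
$$

over a class $\Psi$. Their VI-IGL objective $\mathcal L$ replaces the two information terms by variational bounds over *critic* classes $\mathcal G$ and $\mathcal T$.

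Their main guarantee (Theorem 4.2 there) concerns decoders that depend only on $Y$ and take values in $[c,1-c]$, with critics bounded by $B$. It bounds $\mathcal L(\widehat\psi)-\min\mathcal L$ by a constant times

$$
(1+\beta)\frac{(1-c)^2}{c^2}\sqrt{\frac{\mathcal C}{K}\log\frac{N_{\mathcal Y}\,d}{\delta}}. \tag{2}
$$

Here $d=|\Psi||\mathcal G||\mathcal T|$, $N_{\mathcal Y}$ is a covering number of the feedback space at scale $K^{-1/2}$, and the capacity number satisfies $\mathcal C\ge e^{2B}N_{\mathcal Y}^3$. Already for $y\in[0,1]$ and $\psi(y)=1/4+y/2$, we have $N_{\mathcal Y}\ge\sqrt K/4$, so (2) grows with $K$.

We replace (2) by the rates below. Each is optimal up to constants, in the worst case over classes of the given size, whenever it is below a constant. In the table, $\delta<1/7$ and $c\le1/4$ are fixed, and "accurate" means that the variational bounds are tight to within $1/K$. The theorems allow any approximation error.

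| Critics | Decoders | Minimax excess objective |
|---|---|---|
| Bounded by $B$ | Arbitrary | $(1+\beta)e^B\sqrt{\log d/K}$, for $\mathcal L$ |
| Accurate | Feedback-dependent | $(1+\beta)\big(\sqrt{\log\lvert\Psi\rvert/K}+\log\lvert\mathcal T\rvert/K\big)$, for $\mathcal J$ |
| Accurate, bounded by $B$ | Any input, values in $[c,1-c]$ | $(1+\beta)\sqrt{\log d/K}+e^B\log d/K^2$, for $\mathcal J$ |

Our contributions are as follows.

1. We remove the covering number, the capacity number, the margin $c$ and the restriction to feedback-dependent decoders from (2), without adding a hypothesis.
2. We give guarantees for the information objective (1) itself. With accurate critics, the factor $e^{2B}$ in the sample size falls to $e^{B/2}$. It disappears if the decoders are feedback-dependent or Assumption 1.1 holds.
3. We prove matching lower bounds. We also show that uniform estimation of the objective, the method behind (2), cannot give the third rate.

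## 2 Related Work

**Interaction-Grounded Learning.** Xie et al. (2021) learn a policy and a decoder under Assumption 1.1 and a separation condition. Xie et al. (2022) let the feedback depend on the action. Zhang et al. (2024, 2026) treat personalized feedback in bandits and in Markov decision processes. These works bound policy value or regret and use other objectives. To our knowledge, (2) is the best previous guarantee for VI-IGL.

**Estimation of Mutual Information.** The variational formula in VI-IGL is that of Nguyen et al. (2010). Sreekumar and Goldfeld (2022) analyze neural estimators of divergences, and Molavipour et al. (2021) treat conditional mutual information with an observed conditioning variable. McAllester and Stratos (2020) point out the exponential dependence on the critic bound. They also use a birthday argument to show that $K$ samples cannot certify more than about $2\log K$ nats. Our estimator of the regularizer is a version of their difference-of-entropies estimator, and our last two lower bounds build on their birthday idea.

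**Robust Comparisons and U-Statistics.** Our use of bounded antisymmetric comparisons follows $\rho$-estimation (Baraud et al., 2017). Correcting a bias by a U-statistic is familiar from Robins et al. (2009). Joly and Lugosi (2016) estimate heavy-tailed U-statistics with a second-order error linear in $\log(1/\delta)$. We need the square root of this factor, and obtain it for nonnegative kernels from the inequality of Talagrand (1995). Limiting each sample's influence by solving an optimization problem also appears in node-private graph analysis (Kasiviswanathan et al., 2013).

## 3 Preliminaries

### 3.1 Interaction-Grounded Learning

A behavior policy produces $K\ge2$ independent copies $Z_1,\dots,Z_K$ of $Z=(S,Y)\sim P$, on a standard Borel space. We write $Pf$ and $\widehat Pf$ for the mean and the sample mean of $f$. Assumption 1.1 is imposed only where stated.

For a decoder $\psi$, put $\psi_1=\psi$ and $\psi_0=1-\psi$. We use the same convention for other $[0,1]$-valued predictors. Define

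$$
p_r=\mathbb E\psi_r(Z),\qquad q_r(S)=\mathbb E[\psi_r(Z)\mid S],\qquad m_r(Y)=\mathbb E[\psi_r(Z)\mid Y].
$$

A decoder is *feedback-dependent* if it is a function of $Y$ alone. The cross-entropy is $\ell(a,b)=-a\log b-(1-a)\log(1-b)$.

We take the classes to be finite, which is the case in which Hu et al. specify $d$. For $\delta\in(0,1]$, set

$$
\lambda_\Psi=\log(2|\Psi|/\delta),\qquad \lambda=\log(2d/\delta).
$$

The letter $C$ denotes an absolute constant, and $C_c$ a constant bounded by a polynomial in $1/c$. Both may change between lines.

### 3.2 The Variational Objective and Its Gaps

Critics are bounded functions $G(s,y,r)$ and $T(s,r)$. The VI-IGL objective is $\mathcal L=\mathcal L_1-\beta\mathcal L_2$, where

$$
\mathcal L_1(\psi)=\max_{G\in\mathcal G}\big\{\mathbb E_{P_{SYR_\psi}}G-\mathbb E_{P_{Y|R_\psi}\otimes P_{SR_\psi}}e^G\big\},\qquad
\mathcal L_2(\psi)=\max_{T\in\mathcal T}\big\{\mathbb E_{P_{SR_\psi}}T-\mathbb E_{P_S\otimes P_{R_\psi}}e^T\big\}.
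$$

Let $\mathcal L^*$ and $\mathcal J^*$ be the minima over $\Psi$. Whenever $\mathcal J$ is involved, we assume $I(S;Y)<\infty$ and write $Q=P_S\otimes P_Y$ and $w=dP/dQ$.

Over all critics, each supremum equals the corresponding information term minus one (Nguyen et al., 2010). We therefore measure accuracy by the nonnegative *gaps*

$$
\gamma_{\mathcal G}=\max_{\psi\in\Psi}\{I(Y;S\mid R_\psi)-1-\mathcal L_1(\psi)\},\qquad
\gamma_{\mathcal T}=\max_{\psi\in\Psi}\{I(S;R_\psi)-1-\mathcal L_2(\psi)\}.
$$

The equivalence of $\mathcal J$ and $\mathcal L$ in Hu et al. corresponds to zero gaps. In general, $\mathcal L(\psi)-\mathcal L^*$ and $\mathcal J(\psi)-\mathcal J^*$ differ by at most $\gamma_{\mathcal G}+\beta\gamma_{\mathcal T}$, so our bounds for $\mathcal J$ transfer to $\mathcal L$.

## 4 Sample Complexity of VI-IGL

We state the three upper bounds first and then explain the structure behind them. The first applies to the plug-in objective $\widehat{\mathcal L}$, obtained by replacing $P$ with $\widehat P$ in $\mathcal L$. (See Appendix A for the proof.)

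**Theorem 4.1 (Bounded critics).** *Let the decoders be arbitrary $[0,1]$-valued functions of $(S,Y)$, and let all critics satisfy $|G|,|T|\le B$. With probability at least $1-\delta$, a minimizer $\widehat\psi$ of $\widehat{\mathcal L}$ satisfies*

$$
\mathcal L(\widehat\psi)-\mathcal L^*\le Ce^B\left(\sqrt{\frac{\log(2|\Psi||\mathcal G|/\delta)}K}+\beta\sqrt{\frac{\log(2|\Psi||\mathcal T|/\delta)}K}\right).
$$

*For $f$-VI-IGL, where the conjugates $f_1^*(G),f_2^*(T)$ replace $e^G,e^T$, the same holds with $e^B$ replaced by a common bound on $|G|,|T|,|f_1^*(G)|,|f_2^*(T)|$.*

The factor $e^B$ is unavoidable for arbitrary critics. The next two results replace it by the gaps. Define

$$
\varepsilon_K=\gamma_{\mathcal T}+\sqrt{\frac{\lambda_\Psi}K}+\frac{\log|\mathcal T|}K .
$$

**Theorem 4.2 (Feedback-dependent decoders).** *Let $\Psi$ consist of $[0,1]$-valued feedback-dependent decoders, and let $\widehat\psi$ maximize the estimator $\widehat I$ of Section 5.1. With probability at least $1-\delta$,*

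$$
\mathcal J(\widehat\psi)-\mathcal J^*\le C(1+\beta)\,\varepsilon_K .
$$

This bound involves neither $B$, nor a margin, nor $\mathcal G$. (See Appendix B for the proof.)

**Theorem 4.3 (General decoders).** *Let the decoders be functions of $(S,Y)$ with values in $[c,1-c]$. For $M\ge1$, put $\tau_M=P(w(S,Y)>M)$. With probability at least $1-\delta$, Algorithm 1 with input $M$ returns a decoder satisfying*

$$
\mathcal J(\widehat\psi)-\mathcal J^*\le C\beta\,\varepsilon_K+C_c\left(\varepsilon_K+\gamma_{\mathcal G}+\frac{\lambda}{K}+\frac{M\lambda}{K^2}+\tau_M\right).
$$

*In particular:*

*(i) If $|G|\le B$ for all $G\in\mathcal G$, then $M=4e^B/c$ gives $\tau_M\le4\gamma_{\mathcal G}$. The only dependence on $B$ is then $e^B\lambda/K^2$.*

*(ii) Under Assumption 1.1, $M=K$ gives $\tau_M\le2/K$. The last two terms are then absorbed by $\lambda/K$.*

(See Appendix D for the proof.) For fixed $c$ and negligible gaps, part (i) says that excess objective $\epsilon\le1$ is reached with

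$$
K\asymp\frac{(1+\beta)^2\lambda}{\epsilon^2}+\sqrt{\frac{e^B\lambda}{\epsilon}}
$$

samples, compared with $(1+\beta)^2e^{2B}\lambda/\epsilon^2$ in Theorem 4.1.

### 4.1 Reducing the Objective to Binary Entropies

Expanding $I(S;Y,R_\psi)$ in both orders gives $I(Y;S\mid R_\psi)=I(S;Y)+I(S;R_\psi\mid Y)-I(S;R_\psi)$. Hu et al. use the symmetric form of this identity to motivate their regularizer. It yields

$$
\mathcal J(\psi)=I(S;Y)+H(R_\psi\mid Y)-P\ell(\psi,\psi)-(1+\beta)I(S;R_\psi). \tag{3}
$$

The first term may be large and hard to estimate, but it is the same for all decoders. For feedback-dependent decoders, the second and third terms cancel. For general decoders, the main task is to estimate *differences* of $H(R_\psi\mid Y)$. This is delicate because neither critic class supplies a predictor that depends on $Y$ alone.

## 5 The Decoder-Comparison Algorithm

### 5.1 Estimating the Regularizer

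Let $\eta=\frac14\min\{1,\sqrt{\lambda_\Psi/K}\}$. Let $\mathcal Q_{\mathcal T}$ consist of the functions $\eta+(1-2\eta)\tilde g$, where $\tilde g\equiv0$, $\tilde g\equiv1$, or

$$
\tilde g(s)=\operatorname{sigmoid}\big(T(s,1)-T(s,0)+j/K\big),\qquad T\in\mathcal T,\quad j\in\mathbb Z,\quad |j|\le K\log K .
$$

Define

$$
\widehat H_{\mathcal T}(\psi)=\min\Big\{\log2,\ \min_{g\in\mathcal Q_{\mathcal T}}\widehat P\ell(\psi,g)\Big\},\qquad
\widehat I(\psi)=\widehat H_{\{0\}}(\psi)-\widehat H_{\mathcal T}(\psi).
$$

**Lemma 5.1.** *For any class of $[0,1]$-valued decoders, with probability at least $1-\delta/3$, we have $|\widehat I(\psi)-I(S;R_\psi)|\le C\varepsilon_K$ for all $\psi\in\Psi$.*

### 5.2 A Trimmed Average over Pairs

For a kernel $h(z,z')\ge0$ and $u\ge1$, define the value of a convex program,

$$
U_u(h)=\min_{\alpha\in[0,1]^K,\ \|\alpha\|_2\le2\sqrt u}\ \frac1{K(K-1)}\sum_{i\ne j}h(Z_i,Z_j)(1-\alpha_i-\alpha_j)_+ .
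$$

Let $\mathbb E'$ denote expectation over independent $Z,Z'\sim P$.

**Lemma 5.2.** *Let $h=h_1+h_2$ with $h_1,h_2\ge0$ integrable. Suppose that $\mathbb E'h_1^2\le\sigma_2^2$, and that both $\mathbb E'[h_1\mid Z]$ and $\mathbb E'[h_1\mid Z']$ have second moment at most $\sigma_1^2$. With probability at least $1-4e^{-u}$,*

$$
|U_u(h)-\mathbb E'h|\le3\,\mathbb E'h_2+10\sqrt{u\left(\frac{4\sigma_1^2}K+\frac{8\sigma_2^2}{K^2}\right)}.
$$

The estimator does not need to know the decomposition. (See Appendix C for the proof.)

### 5.3 Algorithm Description

The optimal critics for $\psi$ satisfy $e^{G+T}/\psi_r=w/m_r$. Each pair $(G,T)$ therefore suggests an estimate $v$ of $w$ and an estimate $g$ of $m_1$. Set

$$
t_r(s)=\operatorname{clip}_{[c,1/c]}e^{T(s,r)},\qquad a_r(z)=\frac{e^{G(z,r)}t_r(s)}{\psi_r(z)},
$$

$$
v=\min\Big\{M,\frac{a_0a_1}{a_0+a_1}\Big\},\qquad g=\operatorname{clip}_{[c,1-c]}\frac{a_0}{a_0+a_1}.
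$$

We call $\theta=(\psi,v,g)$ a *candidate*, and write $\Theta(\psi)$ for the set of candidates of $\psi$.

Since $g$ can look at $S$, its cross-entropy may fall below $H(R_\psi\mid Y)$. We correct for this by evaluating $g$ at another sample's context and action. For $z=(s,y)$ and $z'=(s',y')$, let

$$
f_\theta(z)=\ell(\psi(z),g(z)),\qquad
\Delta_\theta(z,z')=\ell(\psi(z'),g(s,y'))-\ell(\psi(z'),g(s',y')).
$$

The correction $\Delta_\theta$ vanishes identically when $g=m_1$. Its noise therefore shrinks as the candidate improves, which is the source of the $K^{-2}$ term.

For two candidates $\theta=(\psi,v,g)$ and $\theta'=(\psi',v',g')$, put

$$
\rho=\frac{v-v'}{v+v'},\qquad \xi=\Delta_\theta-\Delta_{\theta'}+\frac{2\rho}{c^2},\qquad \kappa=\frac{2vv'}{v+v'}\,\xi .
$$

In any function of a pair $(z,z')$, the functions $v,v',\rho,w$ are evaluated at $(s,y')$. With $u=\log(30d^2/\delta)$, the comparison statistic is

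$$
\Phi(\theta,\theta')=\widehat P\Big[f_\theta-f_{\theta'}-\frac{2\rho}{c^2}\Big]+U_u(\kappa_+)-U_u(\kappa_-). \tag{4}
$$

Here $\kappa_\pm$ are the positive and negative parts of $\kappa$. The terms in $\rho$ penalize inaccurate weights. Note that $\Phi(\theta,\theta')=-\Phi(\theta',\theta)$.

> **Algorithm 1: Decoder comparison**
>
> **Input:** the data, the classes $\Psi,\mathcal G,\mathcal T$, and parameters $\beta,c,\delta,M$.
>
> 1. Fix any reference decoder $\psi^\circ\in\Psi$.
> 2. For each $\psi$, compute $\widehat I(\psi)$ and $\widehat D(\psi)=\min_{\theta\in\Theta(\psi)}\max_{\theta'\in\Theta(\psi^\circ)}\Phi(\theta,\theta')$.
> 3. Output a minimizer of $\widehat D(\psi)-\widehat P\ell(\psi,\psi)-(1+\beta)\widehat I(\psi)$.

## 6 Lower Bounds

**Theorem 6.1 (Optimality).** *There is an absolute constant $c_0>0$ such that the following holds for all integers $K,N,N'\ge2$, all $B\ge2$ and all $\beta\ge0$. In each case below, there are a family of laws and classes with decoders in $[1/4,3/4]$ and critics bounded by $B$. Every algorithm, possibly randomized, incurs the stated error with probability at least $1/7$ under some law in the family.*

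*(a) With $N$ feedback-dependent decoders, $|\mathcal G|=|\mathcal T|=1$, and Assumption 1.1,*

$$
\mathcal L(\widehat\psi)-\mathcal L^*\ge c_0(1+\beta)e^B\min\{1,\sqrt{\log N/K}\}.
$$

*(b) With at most $N$ feedback-dependent decoders, $|\mathcal T|\le N'$, $\gamma_{\mathcal T}=0$, and Assumption 1.1,*

$$
\mathcal J(\widehat\psi)-\mathcal J^*\ge c_0(1+\beta)\min\{1,\sqrt{\log N/K}+\log N'/K\}.
$$

*(c) With all three classes of size at most $N+1$, $\gamma_{\mathcal T}=0$, and $\gamma_{\mathcal G}\le1/K$,*

$$
\mathcal J(\widehat\psi)-\mathcal J^*\ge c_0(1+\beta)\min\{1,\sqrt{\log N/K}\}+c_0\min\{1,e^B\log N/K^2\}.
$$

*(d) If $e^B\ge8K$, then with $d=2$, $\gamma_{\mathcal T}=0$ and $\gamma_{\mathcal G}\le1/K$, any estimate of the number $\mathcal J^*$ errs by at least $c_0\min\{1,e^{B/2}/K\}$.*

(See Appendix E for the proof.) Parts (a)–(c) match the three upper bounds. Part (d) shows that the $B$-dependent error of selection is the square of a lower bound on the error of evaluation.

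Theorem 4.2 and part (c) also give an exponential separation between the two kinds of decoder input when Assumption 1.1 fails. Hu et al. (Section 6.3.2) likewise found feedback-dependent decoders better in experiments, although a worst-case bound need not explain that finding.

## 7 Conclusion

The sample complexity of VI-IGL does not depend on covering the feedback space. Its dependence on the critic bound is decided by the accuracy of the critics and by the decoder's input.

Our results have limits. Like (2), they concern the decoder objective rather than the return of a policy, and they assume exact optimization. The faster rates are proved for the rules of Section 5, not for the plain min-max solution. We have not optimized the dependence on $c$ in Theorem 4.3, and we do not know whether its $K^{-2}$ term survives without a margin.

## Appendix A. Proof of Theorem 4.1: Bounded Critics

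Throughout the appendices we use the inequalities of Hoeffding, Bernstein, McDiarmid and Efron–Stein in their standard forms (Boucheron et al., 2013).

Let $b=e^B$. We use only that $G,T,e^G,e^T$ are bounded in absolute value by $b$, so the proof also covers $f$-VI-IGL.

Fix $\psi,G,r$, and write $\varphi=\psi_r$ and $F(s,y)=e^{G(s,y,r)}$. For a law $\mu$, define

$$
\Gamma(\mu)=\frac1{\mu\varphi}\iint\varphi(z)\varphi(z')F(s,y')\,d\mu(z)\,d\mu(z'),
$$

with $0/0=0$. The second expectation in $\mathcal L_1$ is the sum of $\Gamma(P)$ over $r$. If $P\varphi=0$, then $\Gamma(\widehat P)=\Gamma(P)=0$ almost surely, so assume $P\varphi>0$.

**Step 1. Bounding the fluctuation.** Put $\varphi_i=\varphi(Z_i)$, so that

$$
K\,\Gamma(\widehat P)=\frac{\sum_{i,j}\varphi_i\varphi_jF(S_i,Y_j)}{\sum_i\varphi_i}.
$$

As a function of the weights $\varphi_i\in[0,1]$, this is continuous, and away from the origin its partial derivatives are bounded by $3b$. To replace one sample, lower its weight to zero, change the sample, and raise the weight to its new value. This changes $\Gamma(\widehat P)$ by at most $6b/K$. By McDiarmid's inequality, $\Gamma(\widehat P)$ is within $Cb\sqrt{u/K}$ of its mean with probability at least $1-2e^{-u}$.

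**Step 2. Bounding the bias.** Let $P_r=\varphi P/P\varphi$. Take the Hoeffding decomposition $F(s,y')=F_0+F_1(s)+F_2(y')+F_{12}(s,y')$ under $P_r\otimes P_r$, in which $|F_{12}|\le4b$. Then

$$
\Gamma(\widehat P)=\widehat P[\varphi(F_0+F_1+F_2)]+\frac W{\widehat P\varphi},\qquad
W=\frac1{K^2}\sum_{i,j}\varphi_i\varphi_jF_{12}(S_i,Y_j).
$$

The first term has mean $F_0P\varphi=\Gamma(P)$.

The kernel of $W$ has conditional mean zero in each argument. Thus two off-diagonal terms are uncorrelated unless they use the same two indices. Bounding the diagonal separately gives $\mathbb E|W|\le4b/K+4\sqrt2\,b/K\le10b/K$. Also $|W|\le4b(\widehat P\varphi)^2$, so $|W|/\widehat P\varphi\le\sqrt{4b|W|}$. By Jensen's inequality, the bias is at most $7b/\sqrt K$, however small $P\varphi$ is.

**Step 3. Combining the bounds.** The remaining expectations are

$$
P\sum_r\psi_rG(\cdot,r),\qquad P\sum_r\psi_rT(\cdot,r),\qquad \sum_r(P\psi_r)\big(Pe^{T(\cdot,r)}\big).
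$$

Hoeffding's inequality controls each of them to within $Cb\sqrt{u/K}$, with failure probability $Ce^{-u}$. Take a union bound over $\Psi\times\mathcal G$ for $\mathcal L_1$ and over $\Psi\times\mathcal T$ for $\mathcal L_2$. The theorem follows from $\mathcal L(\widehat\psi)-\mathcal L^*\le2\max_\psi|\widehat{\mathcal L}(\psi)-\mathcal L(\psi)|$. ∎

## Appendix B. Proof of Lemma 5.1 and Theorem 4.2: Feedback-Dependent Decoders

The lemma is trivial if $\lambda_\Psi\ge K$, so assume otherwise. Fix $\psi$. Put $H=H(R_\psi\mid S)$, $u=\log(18|\Psi|/\delta)$ and $\Lambda=\log(1/\eta)$. Each of $\sqrt{u/K}$, $(1+\Lambda)u/K$ and $(\log K)/K$ is at most $C\eta$.

**Step 1. Bounding $\widehat H_{\mathcal T}$ from below.** We use the likelihood-ratio argument familiar from Barron and Cover (1991). The variable $\ell^*=\ell(\psi,q_1)$ is nonnegative and has mean $H$. By Jensen's inequality, $\mathbb E(\ell^*)^2\le\mathbb E\sum_rq_r\log^2q_r\le2$.

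A nonnegative variable $\chi$ satisfies $\Pr(\widehat P\chi\le\mathbb E\chi-t)\le\exp(-Kt^2/(2\mathbb E\chi^2))$. Hence $\widehat P\ell^*\ge H-2\sqrt{u/K}$ with probability at least $1-e^{-u}$.

For each $g\in\mathcal Q_{\mathcal T}$, Jensen's inequality also gives

$$
\mathbb E\,e^{\ell^*-\ell(\psi,g)}\le\mathbb E\sum_r\psi_r\frac{g_r}{q_r}\le1 .
$$

Apply Markov's inequality to the product over the samples and take a union bound. With probability at least $1-e^{-u}$, every $g$ satisfies $\widehat P\ell(\psi,g)\ge\widehat P\ell^*-(u+\log|\mathcal Q_{\mathcal T}|)/K$. Since $|\mathcal Q_{\mathcal T}|\le K^4|\mathcal T|$ and $H\le\log 2$, we obtain $\widehat H_{\mathcal T}\ge H-C\varepsilon_K$.

**Step 2. Finding a good predictor.** We claim that some $g\in\mathcal Q_{\mathcal T}$ has

$$
D:=P\ell(\psi,g)-H\le\gamma_{\mathcal T}+C\eta .
$$

If $\min_rp_r<1/K$, one of the constants $\eta$ and $1-\eta$ has expected loss at most $\Lambda/K+2\eta$, which suffices.

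Otherwise, let $T$ attain $\mathcal L_2(\psi)$, and let $\tilde g_r(s)$ be proportional to $p_re^{T(s,r)}$. Using $\log x\le x-1$,

$$
P\ell(\psi,\tilde g)=H(R_\psi)-\mathbb ET+\mathbb E\log\sum_rp_re^{T(S,r)}
\le H(R_\psi)-\mathcal L_2(\psi)-1\le H+\gamma_{\mathcal T}.
$$

The intercept $\log(p_1/p_0)$ has absolute value at most $\log K$. Rounding it toward zero to the grid costs at most $1/K$, because the loss is 1-Lipschitz in the logit. Smoothing costs at most $-\log(1-2\eta)\le4\eta$. This proves the claim.

**Step 3. Bounding $\widehat H_{\mathcal T}$ from above.** For this $g$, let $x=\log(g_{R_\psi}(S)/q_{R_\psi}(S))$. Then $x\ge-\Lambda$, $\mathbb Ex=-D$ and $\mathbb Ee^x\le1$.

On $[-\Lambda,\infty)$ we have $x^2\le(2+\Lambda)(e^x-1-x)$. This is immediate for $x\ge0$, and for $x=-a<0$ it follows from $e^{-a}\ge(2-a)/(2+a)$. Hence $\mathbb Ex^2\le(2+\Lambda)D$, and

$$
\mathbb E\,\ell(\psi,g)^2\le\mathbb E\log^2g_{R_\psi}(S)\le4+2(2+\Lambda)D .
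$$

Since $0\le\ell(\psi,g)\le\Lambda$, Bernstein's inequality gives, with probability at least $1-e^{-u}$,

$$
\widehat P\ell(\psi,g)\le H+2D+C\sqrt{u/K}+C(1+\Lambda)u/K\le H+C\varepsilon_K .
$$

**Step 4. Combining the bounds.** Repeat Steps 1–3 with a constant conditioning variable and the class $\{0\}$, whose gap is then zero. This gives $|\widehat H_{\{0\}}-H(R_\psi)|\le C\varepsilon_K$. A union bound over the $6|\Psi|$ events proves Lemma 5.1.

For feedback-dependent decoders, (3) reads $\mathcal J(\psi)=I(S;Y)-(1+\beta)I(S;R_\psi)$. Theorem 4.2 follows. ∎

## Appendix C. Proof of Lemma 5.2: The Trimmed Average

For a sample $\mathbf z$ and a set $\mathcal A$ of samples, let $d_T(\mathbf z,\mathcal A)$ be the minimum of $\|(\nu(z_i'\ne z_i))_{i\le K}\|_2$ over finitely supported probability measures $\nu$ on $\mathcal A$. The convex distance inequality (Talagrand, 1995) states that, under a product measure,

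$$
\Pr(\mathcal A)\,\Pr\big(d_T(\mathbf Z,\mathcal A)\ge2\sqrt u\big)\le e^{-u}. \tag{5}
$$

**Step 1. Second moments.** Let $\overline U(h)$ be the untrimmed average over $i\ne j$. Put $\sigma^2=4\sigma_1^2/K+8\sigma_2^2/K^2$ and

$$
b_i=\frac1{K(K-1)}\sum_{j\ne i}\big(h_1(Z_i,Z_j)+h_1(Z_j,Z_i)\big).
$$

Given $Z_i$, the summands are independent. Therefore

$$
\mathbb E\|b\|_2^2\le\frac{4\sigma_1^2}K+\frac{4\sigma_2^2}{K(K-1)}\le\sigma^2.
$$

Since $\overline U(h_1)-b_i$ does not depend on $Z_i$, the Efron–Stein inequality gives $\operatorname{Var}\overline U(h_1)\le\sigma^2$.

**Step 2. The upper tail.** By Chebyshev's and Markov's inequalities, the set

$$
\mathcal A=\{\overline U(h)\le\mathbb E'h_1+2\sigma+4\,\mathbb E'h_2\}
$$

has probability at least $1/2$. By (5), with probability at least $1-2e^{-u}$ there is a measure $\nu$ on $\mathcal A$ for which $\alpha_i=\nu(z_i'\ne Z_i)$ is feasible.

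Under $\nu$, coordinates $i$ and $j$ both agree with the data with probability at least $(1-\alpha_i-\alpha_j)_+$. As $h\ge0$,

$$
U_u(h)\le\int\overline U(h)\,d\nu\le\mathbb E'h+2\sigma+3\,\mathbb E'h_2 .
$$

**Step 3. The lower tail.** We have $U_u(h)\ge U_u(h_1)$ and $\mathbb E'h_1=\mathbb E'h-\mathbb E'h_2$. It therefore suffices to show that

$$
\mathcal B=\{U_u(h_1)<\mathbb E'h_1-10\sigma\sqrt u\}
$$

has probability at most $2e^{-u}$. Suppose not.

The set $\{\overline U(h_1)\ge\mathbb E'h_1-2\sigma,\ \|b\|_2\le2\sigma\}$ has probability at least $1/2$. By (5) applied to $\mathcal B$, it contains a point $\mathbf z$ with $d_T(\mathbf z,\mathcal B)<2\sqrt u$. By averaging and Cauchy–Schwarz, some $\mathbf z'\in\mathcal B$ satisfies $\sum_ib_i(\mathbf z)\chi_i\le4\sigma\sqrt u$, where $\chi_i=\mathbf 1\{z_i\ne z_i'\}$.

For every feasible $\alpha$,

$$
h_1(z_i',z_j')(1-\alpha_i-\alpha_j)_+\ge h_1(z_i,z_j)(1-\alpha_i-\alpha_j-\chi_i-\chi_j),
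$$

because the right side is nonpositive if either coordinate changed. Averaging over pairs shows that the trimmed average at $\mathbf z'$ is at least

$$
\overline U(h_1)(\mathbf z)-\sum_ib_i(\mathbf z)(\alpha_i+\chi_i)\ge\mathbb E'h_1-2\sigma-8\sigma\sqrt u .
$$

Since $u\ge1$, this contradicts $\mathbf z'\in\mathcal B$. ∎

## Appendix D. Proof of Theorem 4.3: General Decoders

All of $\psi_r,p_r,q_r,m_r$ lie in $[c,1-c]$. Write $H_\psi=H(R_\psi\mid Y)$. For a candidate $\theta=(\psi,v,g)$, define

$$
e_\theta=\mathbb E\,\ell(m_1(Y),g(Z))-H_\psi .
$$

This is an expected KL divergence between Bernoulli laws. Pinsker's inequality and the $\chi^2$ bound give

$$
2P(g-m_1)^2\le e_\theta\le(2/c)\,P(g-m_1)^2. \tag{6}
$$

**Step 1. Every decoder has a good candidate.** We show that for some $\zeta=C_c(\gamma_{\mathcal G}+\gamma_{\mathcal T}+\tau_M)$, each $\Theta(\psi)$ contains a candidate with

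$$
Q(\sqrt v-\sqrt w)^2\le\zeta,\qquad e_\theta\le\zeta. \tag{7}
$$

We call such a candidate *good*.

Take $G$ and $T$ attaining $\mathcal L_1(\psi)$ and $\mathcal L_2(\psi)$. The gap of $G$ equals $\sum_rQ[x_r\log(x_r/x_r')-x_r+x_r']$, where $x_r=w\psi_r$ and $x_r'=e^{G(\cdot,r)}q_rm_r/p_r$. Since $x\log(x/x')-x+x'\ge(\sqrt x-\sqrt{x'})^2$,

$$
\sum_rQ\Big(\sqrt{w\psi_r}-\sqrt{e^{G(\cdot,r)}q_rm_r/p_r}\Big)^2\le\gamma_{\mathcal G}. \tag{8}
$$

Put $t_r^*=q_r/p_r\in[c,1/c]$. The same argument for $T$ gives $P(\sqrt{t_r}-\sqrt{t_r^*})^2\le\gamma_{\mathcal T}/c$, since clipping only reduces this error.

Let $a_r^*=w/m_r$ and $\tilde a_r=e^{G(\cdot,r)}t_r^*/\psi_r$. By (8), $Q(\sqrt{\tilde a_r}-\sqrt{a_r^*})^2\le\gamma_{\mathcal G}/c^2$. Moreover,

$$
\sqrt{a_r}-\sqrt{a_r^*}=\sqrt{t_r/t_r^*}\,\big(\sqrt{\tilde a_r}-\sqrt{a_r^*}\big)+\sqrt{a_r^*/t_r^*}\,\big(\sqrt{t_r}-\sqrt{t_r^*}\big).
$$

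Here $t_r/t_r^*\le c^{-2}$ and $a_r^*/t_r^*\le w/c^2$. So the vectors $\mathbf a=(\sqrt{a_0},\sqrt{a_1})$ and $\mathbf a^*=(\sqrt{a_0^*},\sqrt{a_1^*})$ satisfy

$$
Q\|\mathbf a-\mathbf a^*\|^2\le C_c(\gamma_{\mathcal G}+\gamma_{\mathcal T}).
$$

On the nonnegative quadrant, the map $x\mapsto x_0x_1/\|x\|$ has partial derivatives in $[0,1]$ and sends $\mathbf a^*$ to $\sqrt w$. Hence

$$
|\sqrt v-\sqrt w|\le\sqrt2\,\|\mathbf a-\mathbf a^*\|+\sqrt w\,\mathbf 1\{w>M\}.
$$

Where $w>0$, the map $x\mapsto x_0^2/\|x\|^2$ sends $\mathbf a^*$ to $m_1$. The unit vectors along $\mathbf a$ and $\mathbf a^*$ differ by at most $2\|\mathbf a-\mathbf a^*\|/\|\mathbf a^*\|$, and $\|\mathbf a^*\|^2\ge w$. Hence

$$
w\,(g-m_1)^2\le16\,\|\mathbf a-\mathbf a^*\|^2 .
$$

Integrating under $Q$ and using (6) proves (7).

**Step 2. The corrected cross-entropy.** The weight $w(S,Y')$ has conditional mean one given either $Z$ or $Z'$. Under this weight, $S$ and $S'$ are independent draws from the law of $S$ given $Y=Y'$. Since $\ell$ is affine in its first argument,

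$$
Pf_\theta+\mathbb E'[w\Delta_\theta]=\mathbb E'\big[w\,\ell(\psi(Z'),g(S,Y'))\big]=H_\psi+e_\theta. \tag{9}
$$

On $[c,1-c]$, $\ell$ is $(1/c)$-Lipschitz in its second argument. Therefore

$$
\mathbb E'[w\Delta_\theta^2]\le2c^{-2}\,\mathbb E\operatorname{Var}(g(Z)\mid Y)\le2c^{-2}P(g-m_1)^2\le e_\theta/c^2. \tag{10}
$$

**Step 3. The population comparison.** Fix any candidate $\theta$ and a good candidate $\theta'$. Let

$$
V=e_\theta+e_{\theta'}+P\rho^2 .
$$

We have $|\xi|\le C_c$, and (10) gives $\mathbb E'[w\xi^2]\le C_cV$.

Let $\overline\Phi=P[f_\theta-f_{\theta'}-2\rho/c^2]+\mathbb E'\kappa$ be the population version of (4). Note that $P\rho=\mathbb E'[w\rho]$ and

$$
\frac{2vv'}{v+v'}=v'(1+\rho)=w+w\rho+(v'-w)(1+\rho).
$$

With (9), this gives

$$
\overline\Phi=H_\psi-H_{\psi'}+e_\theta-e_{\theta'}+\mathbb E'[w\rho\xi]+\mathbb E'[(v'-w)(1+\rho)\xi].
$$

By Cauchy–Schwarz and (10),

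$$
\mathbb E'[w\rho\xi]\ge\frac{2P\rho^2}{c^2}-\frac{\sqrt{P\rho^2}}c\big(\sqrt{e_\theta}+\sqrt{e_{\theta'}}\big)\ge\frac{P\rho^2}{c^2}-\frac{e_\theta+e_{\theta'}}2 .
$$

Next, $|v'-w|\le2\sqrt w\,|\sqrt{v'}-\sqrt w|+(\sqrt{v'}-\sqrt w)^2$. By (7) and Cauchy–Schwarz, the last term of $\overline\Phi$ is at most $C_c(\sqrt{V\zeta}+\zeta)$ in absolute value. Since $e_{\theta'}\le\zeta$, we conclude that

$$
\overline\Phi\ge H_\psi-H_{\psi'}+V/2-C_c\big(\sqrt{V\zeta}+\zeta\big). \tag{11}
$$

**Step 4. Bounding $|\Phi-\overline\Phi|$.** Put $\omega=u(1/K+M/K^2)$.

*Pair terms.* Let $h$ be $\kappa_+$ or $\kappa_-$, so that $h\le2v'|\xi|$. Split it as $h_1=h\,\mathbf 1\{v'\le4w\}$ and $h_2=h-h_1$. We check the three quantities in Lemma 5.2.

- On $\{v'>4w\}$ we have $v'\le4(\sqrt{v'}-\sqrt w)^2$. Thus $\mathbb E'h_2\le C_c\zeta$.
- We have both $h_1\le8w|\xi|$ and $h_1\le2M|\xi|$. Thus $\mathbb E'h_1^2\le16M\,\mathbb E'[w\xi^2]\le C_cMV$.
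- Since $w$ has conditional mean one, Cauchy–Schwarz bounds the second moment of each conditional mean of $h_1$ by $64\,\mathbb E'[w\xi^2]\le C_cV$.

With probability at least $1-8e^{-u}$, both pair terms therefore have error at most $C_c(\zeta+\sqrt{V\omega})$.

*Single-sample term.* Let $f_\psi^*(z)=\ell(\psi(z),m_1(y))$. By (6), the function

$$
(f_\theta-f^*_\psi)-(f_{\theta'}-f^*_{\psi'})-2\rho/c^2
$$

is bounded by $C_c$ and has second moment at most $C_cV$. By Bernstein's inequality, its sampling error is at most $C_c(\sqrt{V\omega}+\omega)$ with probability at least $1-2e^{-u}$.

There are at most $d^2$ pairs of candidates, so all these events hold together with probability at least $1-\delta/3$. Outside a further event of probability $\delta/3$, Hoeffding's inequality bounds the sampling errors of $f_\psi^*$ and $\ell(\psi,\psi)$ by $C_c\sqrt{\lambda_\Psi/K}$ for all $\psi$.

**Step 5. Combining the bounds.** By the AM–GM inequality, the term $V/2$ in (11) absorbs $C_c(\sqrt{V\zeta}+\sqrt{V\omega})$ at a cost of $C_c(\zeta+\omega)$. Thus, for every $\theta$ and every good $\theta'$,

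$$
\Phi(\theta,\theta')\ge H_\psi-H_{\psi'}-\mathcal E,\qquad \mathcal E=C_c\big(\zeta+\omega+\sqrt{\lambda_\Psi/K}\big). \tag{12}
$$

Choosing a good $\theta'$ in the definition of $\widehat D$ gives $\widehat D(\psi)\ge H_\psi-H_{\psi^\circ}-\mathcal E$.

Now choose a good $\theta\in\Theta(\psi)$ instead. Antisymmetry and (12) give $\Phi(\theta,\theta')=-\Phi(\theta',\theta)\le H_\psi-H_{\psi^\circ}+\mathcal E$ for all $\theta'\in\Theta(\psi^\circ)$. Hence $|\widehat D(\psi)-(H_\psi-H_{\psi^\circ})|\le\mathcal E$.

By (3) and Lemma 5.1, with total probability at least $1-\delta$, the score in Algorithm 1 is uniformly within $C\mathcal E+C(1+\beta)\varepsilon_K$ of $\mathcal J(\psi)-I(S;Y)-H_{\psi^\circ}$. Since $u\le C\lambda$, the main bound follows.

**Step 6. Bounding $\tau_M$.** For (i), note that $\sum_re^{G(\cdot,r)}q_rm_r/p_r\le e^B/c$ and $\sum_rw\psi_r=w$. The reverse triangle inequality in $\mathbb R^2$, applied to (8), gives

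$$
\gamma_{\mathcal G}\ge Q\big(\sqrt w-\sqrt{e^B/c}\big)_+^2\ge\tfrac14\,Q\big[w\,\mathbf 1\{w>4e^B/c\}\big]=\tau_M/4 .
$$

For (ii), Assumption 1.1 gives

$$
w(s,y)=\sum_r\frac{\Pr(R=r\mid s)\Pr(R=r\mid y)}{\Pr(R=r)}\le\sum_r\frac{\Pr(R=r\mid s)}{\Pr(R=r)},
$$

where the sums run over values of positive probability. So $Pw\le2$, and Markov's inequality gives $\tau_M\le2/M$. ∎

## Appendix E. Proof of Theorem 6.1: Optimality

Suppose there are $N\ge2$ decoders. Let $\mathbf P_0,\mathbf P_1,\dots,\mathbf P_N$ be laws of the whole dataset, where $\mathbf P_j$ for $j\ge1$ is a mixture of instances in which $\psi_j$ is optimal. Suppose also that

$$
\mathbb E_{\mathbf P_0}(d\mathbf P_j/d\mathbf P_0)^2\le\sqrt N\qquad\text{for all }j. \tag{13}
$$

Two applications of Cauchy–Schwarz give

$$
\frac1N\sum_j\mathbf P_j(\widehat\psi=\psi_j)\le N^{-3/4}\sum_j\sqrt{\mathbf P_0(\widehat\psi=\psi_j)}\le N^{-1/4}<6/7 .
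$$

So on some instance the algorithm misses the optimal decoder with probability at least $1/7$.

Write $\tilde r=2r-1$, and let $\iota(a)$ be the KL divergence of a sign with mean $a$ from a uniform sign. For $0\le a<1$ we have $\iota'(a)=\operatorname{artanh}a\ge a$, and hence $\iota(a)\ge a^2/2$. The action plays no role below, so we identify $S$ with the context.

**Part (a).** Let $Y\in\{\pm1\}^N$ be independent of $(S,R)$. It is uniform under $\mathbf P_0$ and has density $1+\epsilon y_j$ under $\mathbf P_j$. Then (13) holds for $\epsilon^2=\min\{1,\log N/(2K)\}$.

Take $\psi_i=1/2+y_i/4$, $G=Br$ and $T=B(1-r)$. Direct calculation gives

$$
\mathcal L(\psi)=\text{constant}-(1+\beta)(e^B-1-B)\,p_1 .
$$

Since $e^B-1-B\ge e^B/2$, a wrong choice costs at least $(1+\beta)e^B\epsilon/8$.

**Part (b), decoder term.** Let $S$ be a uniform sign and $R=(1+S)/2$. The feedback is a vector of signs $(Y_0,\dots,Y_N)$ with $\mathbb E[Y_0\mid S]=S/2$. Given $(S,Y_0)$, the other coordinates are independent with means $\mu_iY_0$. Under $\mathbf P_0$ all $\mu_i=1/2$, while under $\mathbf P_j$ we raise $\mu_j$ to $1/2+\epsilon$.

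The second moment in (13) is $(1+4\epsilon^2/3)^K$, so we may take $\epsilon^2=\min\{1/16,\,3\log N/(8K)\}$.

For $\psi_i=1/2+y_i/4$ we have $I(S;R_{\psi_i})=\iota(\mu_i/4)$. By (3), a wrong choice costs at least $(1+\beta)\epsilon/32$. The critics

$$
T_\mu=\log(1+\mu\tilde rs/4),\qquad G_\mu=\log(1+sy_0/2)-T_\mu,\qquad \mu\in\{1/2,\,1/2+\epsilon\},
$$

are bounded by $1$ and make both gaps zero.

**Part (b), critic term.** Let $n=N'-1$. Under $\mathbf P_0$, let $(S,Y)$ be uniform on $\{\pm1\}^n\times\{\pm1\}^2$. Instance $(j,i)$ has density $1+\epsilon s_iy_j$ and latent reward $(1+S_i)/2$. For $j\in\{1,2\}$, let $\mathbf P_j$ be the uniform mixture over $i$.

Take $\psi_j=1/2+y_j/4$. The $N'$ critics $0$ and $\log(1+\epsilon\tilde rs_i/2)$ give $\gamma_{\mathcal T}=0$. A wrong choice costs $(1+\beta)\iota(\epsilon/2)\ge(1+\beta)\epsilon^2/8$.

The second moment in (13) is $1+((1+\epsilon^2)^K-1)/n$. For $\epsilon^2=\min\{1/4,\,\log(1+0.4n)/K\}$ it is at most $1.4<\sqrt2$. By concavity, $\log(1+0.4n)\ge0.4\log N'$. Using the harder of the two constructions proves (b).

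**Part (c).** The first construction in (b) gives the first term. If $e^B<8K$, the second term is at most eight times the first, and we are done. Otherwise put

$$
n=\lfloor e^B/4\rfloor\ge2K,\qquad k=\min\{n,\lfloor n^2\log N/K^2\rfloor\}\ge1 .
$$

We use a random-sign mixture in the manner of Paninski (2008). Under $\mathbf P_0$, let $Y=(i,\sigma)$ be uniform on $[n]\times\{\pm1\}$, and let $W$ be independent and uniform on $\{\pm1\}^N$. Set $S=(Y,W)$, so that the feedback repeats part of the context. For $f\in\{\pm1\}^k$, instance $(j,f)$ has density

$$
1+\mathbf 1\{i\le k\}\,f_i\,\sigma\,W_j .
$$

Let $\mathbf P_j$ be the uniform mixture over $f$. For independent uniform $f,f'$,

$$
\mathbb E_{\mathbf P_0}\Big(\frac{d\mathbf P_j}{d\mathbf P_0}\Big)^2=\mathbb E_{f,f'}\Big(1+\frac1n\sum_{i\le k}f_if_i'\Big)^K\le\exp\Big(\frac{K^2k}{2n^2}\Big)\le\sqrt N .
$$

Take $\psi_l=1/2+W_l/4$ for $l\le N$. In every instance, each decoder has $p_1=1/2$ and $I(S;R_{\psi_l})=\iota(1/2)$, with exact critic $T_l=\log(1+\tilde rW_l/2)$. Since $S$ determines $Y$, in instance $(j,f)$ we have

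$$
I(Y;S\mid R_{\psi_l})=H(Y\mid R_{\psi_l})=\log(2n)-\mathbf 1\{l=j\}\,\frac kn\,\iota(1/2).
$$

A wrong choice thus costs at least $k/(8n)\ge\frac1{128}\min\{1,e^B\log N/K^2\}$.

It remains to give an accurate class $\mathcal G$ that does not depend on $f$. All its critics equal $-B$ when $y$ differs from the copy stored in $s$. When the two agree, set

$$
G_0=\log(2n),\qquad G_l=\log(2n)-\log\big(1+\mathbf 1\{i\le k\}\,\tilde rW_l/2\big).
$$

These are bounded by $B$, because $4n\le e^B$. The true density ratio is $1/\Pr(Y=y\mid R_\psi=r)$ when the copies agree, and zero otherwise. In instance $(j,f)$ we have $W_j=f_i\sigma$ almost surely on $\{i\le k\}$. So, where the copies agree, $G_j$ is exact for $\psi_j$ and $G_0$ is exact for every other decoder. Hence $\gamma_{\mathcal G}\le e^{-B}\le1/K$. Using the harder of this construction and the first one in (b) proves (c).

**Part (d).** Keep $n=\lfloor e^B/4\rfloor\ge2K$, and let

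$$
n'=n+\min\{n,\lfloor n^{3/2}/(2K)\rfloor\}=n(1+\epsilon).
$$

Then $\frac12\min\{1,\sqrt n/(2K)\}\le\epsilon\le\sqrt n/(2K)$.

For $m\in\{n,n'\}$, draw $m$ independent uniform points of $[0,1]$, and let $S=Y$ be uniform on them. Take $\psi\equiv1/2$ and $T=0$. Let $\mathcal G$ consist of the two critics equal to $\log m$ on the diagonal and $-B$ off it. Then $\mathcal J^*=\log m$, $\gamma_{\mathcal T}=0$ and $\gamma_{\mathcal G}\le e^{-B}$.

Average over the random points. After $j$ distinct values have appeared, the next sample repeats a uniformly chosen one of them with probability $j/m$. Otherwise it is a fresh uniform point. By the $\chi^2$ bound, the conditional KL divergence between the two cases is at most $\epsilon^2j/(n'-j)\le2\epsilon^2j/n$.

By the chain rule, the total divergence is at most $\epsilon^2K^2/n\le1/4$. By Pinsker's inequality, every test between the two cases errs with probability at least $1/4$ in one of them. Any estimate of $\mathcal J^*$ therefore errs by at least $\frac12\log(1+\epsilon)\ge c_0\min\{1,e^{B/2}/K\}$, with probability at least $1/4$, on some instance. ∎
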